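# The Exact Trade-off between Mixing and Anti-Clustering in Heavy-Tailed Predictive Ability Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frederiksen, Matsui and Pedersen (2026) justify subsampling tests of predictive ability under infinite variance by a stable limit theorem. It assumes anti-clustering of extremes up to a lag $r_n$ and a strong mixing rate tied to $r_n$. We determine how far this rate can be relaxed. Consider regularly varying series with $\mathbb P(|X_t|>x)\sim x^{-\kappa}$, $\kappa\in(1,2)$, that satisfy anti-clustering up to a nondecreasing lag $r_n=o(n^{2/\kappa-1})$ and have mixing coefficients bounded by $A_k\downarrow0$. The stable limit theorem holds for all of them if and only if $\min_{k\le r_n+1}nA_k/(r_n+2-k)$ is bounded. Otherwise there is one for which the subsampling test, with its usual block size, rejects a true null with probability tending to one along a subsequence. Under a regularity condition on $r_n$, we also find the smallest order of mean shift that any test valid on the class can detect throughout it. For $r_n=\lceil n^\rho\rceil$ and $A_k=k^{-\theta}$, this order is $n^{-\beta(1-1/\kappa)}$, where $\beta=\min\{1,\theta/((1+\theta)(1-\rho))\}$.

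## 1 Introduction

Forecast comparisons in the tradition of Diebold and Mariano (1995) test whether a loss differential $X_t$ has mean zero. Frederiksen, Matsui and Pedersen (2026), henceforth FMP, treat the case where $X_t$ has tail index $\kappa\in(1,2)$. They prove a stable counterpart of the central limit theorem (CLT) of Ibragimov (1962) and use it to validate subsampling critical values.

Their theorem has two dependence assumptions, linked by a sequence $r_n$ that we call the *horizon*. An anti-clustering condition controls the lags up to $r_n$. Longer lags are controlled by requiring the strong mixing coefficients to satisfy

$$
\frac{n}{r_n}\alpha_{\ell_n}\to0\qquad\text{for some }\ell_n\to\infty\text{ with }\ell_n=o(r_n). \tag{1.1}
$$

FMP compare this balance with the one between moments and mixing in the CLT. The latter is known to be essentially sharp (Davydov, 1973; Doukhan, Massart and Rio, 1994). To our knowledge, there is no such result for (1.1).

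The question matters because (1.1) can be demanding. If $\mathbb P(|X_t|>x)\sim x^{-\kappa}$, anti-clustering forces $r_n=o(n^{2/\kappa-1})$. For $\alpha_k\asymp k^{-\theta}$, condition (1.1) then requires $\theta>2(\kappa-1)/(2-\kappa)$. This bound is 2 at $\kappa=1.5$ and 18 at $\kappa=1.9$. One might suspect an artifact of the blocking argument, or of the statistic. We show that it is neither, through three results.

*First*, we give a necessary and sufficient condition on the horizon and the mixing rate, both arbitrary monotone sequences, for the stable limit theorem to hold over the corresponding class. The same condition is necessary and sufficient for the subsampling test to have its nominal asymptotic level, under the continuity assumption of FMP. For polynomial rates, (1.1) can be extended to the boundary case and no further. For geometric mixing, the required horizon is determined up to an additive constant.

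*Second*, under a regularity condition on the horizon, we find the optimal detection rate among all tests that are asymptotically valid on the class. It equals the iid rate at an explicit effective sample size $m_n\le n$. If $m_n=o(n)$, every valid test loses power in rate, even at finitely dependent processes that satisfy the assumptions of FMP.

*Third*, for polynomial rates beyond the boundary, we identify the infimum $\kappa_*<\kappa$ of the indices $\kappa'$ for which $n^{-1/\kappa'}\sum_{t\le n}X_t$ can have a nondegenerate stable limit. For the processes constructed, the subsampling test rejects a true null with probability tending to one along the full sequence of sample sizes, for every block size $b_n\to\infty$ with $b_n=o(n)$.

Besides FMP, the closest work is of three kinds.

(i) Davis and Hsing (1995), Bartkiewicz et al. (2011) and Matsui, Mikosch and Wintenberger (2025) give sufficient conditions for stable limits. We use the main theorem of the last paper. Denker and Jakubowski (1989), Jakubowski (1993) and Tyran-Kamińska (2010) characterize stable convergence of a given process through probabilities of block events. These results do not say which mixing rates suffice for a given horizon.

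(ii) Shao (1993) and Rio (1995) obtain sharp Marcinkiewicz–Zygmund laws from moments and mixing alone. Their exponents appear at the two ends of our range of horizons.

(iii) Smith (1988) and Bai, Kulik and Wang (2024) show that local extremal behavior need not determine the limit law of maxima. It is also known that long clusters can produce stable limits heavier than the marginal law (Mikosch et al., 2002). Our examples must in addition respect a prescribed mixing rate and a prescribed horizon at all sample sizes.

Section 2 states the criterion, Section 3 the detection rate, and Section 4 the polynomial and geometric cases. Proofs are in the Appendix.

### Notation

We write $x_+=\max\{x,0\}$, and $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from zero and infinity. The constant $C$ may change from line to line. Stationarity is meant in the strict sense. Throughout, $\kappa\in(1,2)$.

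## 2 Set-up and limit theory

### 2.1 Set-up

Let $X=(X_t)_{t\in\mathbb Z}$ be stationary with mean $\mu$, and put

$$
S_n=\sum_{t=1}^nX_t,\qquad \gamma_n=\Big(\sum_{t=1}^nX_t^2\Big)^{1/2},\qquad T_n=S_n/\gamma_n .
$$

Fix a level $\eta\in(0,1)$ and block sizes $b_n\to\infty$ with $b_n=o(n)$. The *subsampling test* of $\mathsf H_0:\mu=0$ (FMP, Algorithm 3.1) computes the same ratio on each of the $n-b_n+1$ stretches of $b_n$ consecutive observations. It rejects if $T_n$ lies outside the interval between the empirical $\eta/2$ and $1-\eta/2$ quantiles of these ratios.

The strong mixing coefficients are normalized as in FMP:

$$
\alpha_k=\sup_{|g_1|,|g_2|\le1}\big|\mathrm{cov}\big(g_1(\dots,X_{-1},X_0),\,g_2(X_k,X_{k+1},\dots)\big)\big| .
$$

**Assumption 1.** $X$ is regularly varying with index $\kappa$ (Basrak and Segers, 2009). That is, $\mathbb P(|X_0|>x)$ is regularly varying with index $-\kappa$, and conditionally on $|X_0|>x$, the finite-dimensional laws of $(X_t/|X_0|)_t$ converge as $x\to\infty$ to those of a spectral tail process $(\Theta_t)_t$.

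Choose $a_n$ with $n\mathbb P(|X_0|>a_n)\to1$, and define

$$
U_{n,t}=\min\{|X_t|/a_n,1\},\qquad c_n(d)=n\,\mathbb E[U_{n,0}U_{n,d}] .
$$

A horizon is a sequence of positive integers $r_n\to\infty$ with $r_n=o(n)$. The next assumption is the anti-clustering condition used by FMP.

**Assumption 2.** For the horizon $(r_n)$,

$$
\lim_{D\to\infty}\limsup_{n\to\infty}\sum_{d=D}^{r_n}c_n(d)=0 .
$$

The conclusion of interest is

$$
a_n^{-1}\Big(\sum_{t=1}^n(X_t-\mu),\ \Big(\sum_{t=1}^n(X_t-\mu)^2\Big)^{1/2}\Big)\xrightarrow{d}(\xi_\kappa,\zeta_{\kappa/2}). \tag{2.1}
$$

Here $\zeta_{\kappa/2}>0$ almost surely and, with $Q_t=\Theta_t/(\sum_j|\Theta_j|^\kappa)^{1/\kappa}$,

$$
\mathbb E\,e^{iu\xi_\kappa-\lambda\zeta_{\kappa/2}^2}
=\exp\Big(\int_0^\infty\mathbb E\Big[e^{iyu\sum_tQ_t-y^2\lambda\sum_tQ_t^2}-1-iyu\sum_tQ_t\Big]\kappa y^{-\kappa-1}dy\Big).
$$

Theorem 2.6 of FMP gives (2.1) under Assumptions 1–2 and (1.1).

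We say that $X$ has *iid-type extremes* if $\Theta_t=0$ for $t\ne0$ and $\mathbb P(\Theta_0=\pm1)=1/2$. The limit specified in (2.1) is then that of a symmetric iid sequence, and $\xi_\kappa/\zeta_{\kappa/2}$ has a continuous distribution (FMP, Proposition 2.9).

### 2.2 A sufficient condition

For a nonnegative sequence $A=(A_k)_{k\ge1}$, define

$$
\tau_A(s)=\min_{1\le k\le s}\frac{A_k}{s+1-k},\qquad s\ge1 .
$$

To interpret this, suppose that shocks arrive at a small rate $p$ and that each recurs $s$ periods later. Such an echo bridges a gap of length $k\le s$ with probability about $p(s+1-k)$. Thus $\tau_A(s)$ is, up to a constant, the highest rate of echoes with delay $s$ that the bound $\alpha_k\le A_k$ accommodates. Assumption 2 does not see echoes with delay $r_n+1$, so the natural requirement is that at most $O(1)$ of them fit into the sample.

**Theorem 2.1.** *Suppose that Assumptions 1–2 hold and that*

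$$
\sup_{n\ge1}\,n\,\tau_\alpha(r_n+1)<\infty . \tag{2.2}
$$

*Then (2.1) holds.*

Taking $k=\ell_n$ shows that (1.1) implies (2.2). Taking $k=r_n+1$ shows that $n\alpha_{r_n+1}=O(1)$ also does. A condition of this second type, $n\alpha_{r_n}\to0$, is used by Bartkiewicz et al. (2011, Section 3.2.3) to verify their anti-clustering condition.

### 2.3 Necessity

From now on, except in Appendix A, we take $a_n=n^{1/\kappa}$ and consider sequences of the following kind.

**Assumption 3.** The horizon $r=(r_n)$ is nondecreasing, $r_n\le n$, and $\omega_n:=nr_n/a_n^2\to0$. The sequence $A=(A_k)$ takes values in $(0,1]$, is nonincreasing, and tends to zero.

Let $\mathcal P(r,A)$ be the class of stationary mean-zero processes that satisfy Assumptions 1–2 with horizon $r$ and have

$$
\mathbb P(|X_0|>x)\sim x^{-\kappa},\qquad \alpha_k\le A_k\quad\text{for all }k\ge1 .
$$

Requiring $\omega_n\to0$ loses nothing, since otherwise the class is empty by Lemma A.2(b).

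**Theorem 2.2.** *Let Assumption 3 hold and suppose that $\sup_nn\tau_A(r_n+1)=\infty$. Let $b_n\to\infty$, $b_n=o(n)$ and $\sup_nb_{n+1}/b_n<\infty$. Then there are a process $X\in\mathcal P(r,A)$ with iid-type extremes and integers $n_j\to\infty$ such that:*

1. *$S_n/a_n$ converges to a nondegenerate $\kappa$-stable law along $n=n_j$, and to zero in probability along $n=b_{n_j}$;*
2. *at every level $\eta$, the subsampling test rejects with probability tending to one along $n=n_j$.*

The rule $b_n=\lfloor1.5\sqrt n\rfloor$ of FMP meets the conditions on $b_n$. In the example, shocks in certain ranges of size are reversed after a delay just beyond the horizon. Neither the marginal law nor the spectral tail process reveals this.

**Corollary 2.3.** *Let Assumption 3 hold and let $(b_n)$ be as in Theorem 2.2. The following are equivalent.*

- *(a) $\sup_nn\tau_A(r_n+1)<\infty$.*
- *(b) The limit (2.1) holds for every $X\in\mathcal P(r,A)$.*
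- *(c) The rejection probability of the subsampling test tends to $\eta$ for every $X\in\mathcal P(r,A)$ for which $\xi_\kappa/\zeta_{\kappa/2}$ has a continuous distribution.*

## 3 The optimal detection rate

Corollary 2.3 concerns one statistic. We now ask what any test can achieve. Define

$$
L_n=\min\{L\ge1:\ nA_L\le L\},\qquad
m_n=\max\Big\{1\le m\le n:\ \frac m{r_m}\le\frac n{L_n}\Big\},\qquad
\delta_n=\frac{a_{m_n}}{m_n},
$$

where $L$ and $m$ range over integers. Under Assumption 3, $L_n\le n$, $L_n=o(n)$ and $m_n\to\infty$.

The mixing rate supplies about $n/L_n$ nearly independent blocks. A stable limit at sample size $m$ uses about $m/r_m$ blocks. Hence $m_n$ is the largest sample size for which there are enough blocks, and $\delta_n=m_n^{1/\kappa-1}$ is the iid rate of the sample mean at that size.

**Theorem 3.1.** *Let Assumption 3 hold. For each $X\in\mathcal P(r,A)$ there is a constant $C$ such that*

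$$
\mathbb P(|S_n/n|>x\delta_n)\le C/x\qquad\text{for all }n\ge1,\ x>0 .
$$

*In particular, suppose that $\varepsilon_n/\delta_n\to\infty$. The test that rejects when the sample mean exceeds $\varepsilon_n/2$ in absolute value has rejection probability tending to zero under $X$ and to one under $X+\varepsilon_n$.*

For the converse, let $\mathcal P_0(r,A)$ consist of the members of $\mathcal P(r,A)$ that have iid-type extremes and $\alpha_k=0$ for all large $k$. These processes satisfy all the assumptions under which FMP validate subsampling. A test is a sequence of measurable maps $\phi_n:\mathbb R^n\to[0,1]$, and we write $\phi_n(X)$ for $\phi_n(X_1,\dots,X_n)$.

**Theorem 3.2.** *Let Assumption 3 hold, and suppose that*

$$
\sup_{n\ge m\ge1}\omega_n/\omega_m<\infty . \tag{3.1}
$$

*Let $0<\varepsilon_n=o(\delta_n)$. For every test $(\phi_n)$ there is a process $X^*\in\mathcal P(r,A)$ such that*

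$$
\limsup_{n\to\infty}\mathbb E\,\phi_n(X^*)\ \ge\ \inf_{X\in\mathcal P_0(r,A)}\ \limsup_{n\to\infty}\mathbb E\,\phi_n(X+\varepsilon_n). \tag{3.2}
$$

If a test has asymptotic level at most $\eta$ at each process in $\mathcal P(r,A)$, the right side of (3.2) is at most $\eta$. No uniformity in the level is assumed. Together, Theorems 3.1 and 3.2 show that $\delta_n$ is the detection boundary of the class.

**Remark 3.3.** Suppose that (3.1) holds and $m_n=o(n)$, and take $\varepsilon_n=(\delta_na_n/n)^{1/2}$. On $\mathcal P_0(r,A)$ this shift is of larger order than the error of the sample mean. Yet any test that is consistent against it throughout $\mathcal P_0(r,A)$ rejects some fixed null process in $\mathcal P(r,A)$ with probability tending to one along a subsequence. A test therefore cannot be valid under the slower mixing rate and also recover the rate $a_n/n$ whenever dependence happens to be short.

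## 4 Examples

### 4.1 Polynomial rates

Let $r_n=\lceil n^\rho\rceil$ with $0<\rho<2/\kappa-1$, and let $A_k=k^{-\theta}$ with $\theta>0$. Assumption 3 and (3.1) hold. Since $\tau_A(s)\asymp s^{-1-\theta}$, the criterion in Corollary 2.3 becomes

$$
\rho(1+\theta)\ge1 .
$$

Condition (1.1), applied to $A$, is the strict version of this inequality. If $\theta\le2(\kappa-1)/(2-\kappa)$, the criterion fails for every horizon allowed by Assumption 3, polynomial or not.

Moreover, $L_n\asymp n^{1/(1+\theta)}$, $m_n\asymp n^\beta$ and $\delta_n\asymp n^{1/\kappa_*-1}$, where

$$
\beta=\min\Big\{1,\frac{\theta}{(1+\theta)(1-\rho)}\Big\},\qquad
1-\frac1{\kappa_*}=\beta\Big(1-\frac1\kappa\Big). \tag{4.1}
$$

The number $\kappa_*$ acts as an effective tail index.

**Proposition 4.1.** *Suppose that $\rho(1+\theta)<1$, so that $1<\kappa_*<\kappa$.*

1. *If $0<\kappa'<\kappa_*$, then $n^{-1/\kappa'}S_n\to0$ in probability for every $X\in\mathcal P(r,A)$.*
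2. *If $\kappa_*<\kappa'<\kappa$, there is an $X\in\mathcal P(r,A)$ with iid-type extremes for which $n^{-1/\kappa'}S_n$ converges to a nondegenerate symmetric $\kappa'$-stable law. For this process, the rejection probability of the subsampling test tends to one, for every level and all block sizes $b_n\to\infty$ with $b_n=o(n)$.*

**Remark 4.2.** As $\rho\downarrow0$, the exponent in (4.1) tends to $(1-1/\kappa)\theta/(1+\theta)$. This is the exponent given by the law of Rio (1995), which uses no anti-clustering. As $\rho\uparrow2/\kappa-1$, it tends to the smaller of $1-1/\kappa$ and $\theta/(2+2\theta)$. The latter is the corresponding exponent under finite variance (Shao, 1993; Rio, 1995).

For illustration, take $\kappa=3/2$, $\rho=1/4$ and $\theta=1$. The optimal rate is $n^{-2/9}$, compared with $n^{-1/3}$ under (1.1) and $n^{-1/6}$ without anti-clustering.

### 4.2 Geometric mixing

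Let $A_k=e^{-ck}$ with $c>0$. Then $\tau_A(s)\asymp e^{-cs}$, and the criterion becomes

$$
r_n\ge c^{-1}\log n-O(1).
$$

Condition (1.1), applied to $A$, requires $r_n/\log n\to\infty$.

Geometric mixing does not compensate for every horizon. If $r_n=\lceil(\log(n+1))^\sigma\rceil$ with $\sigma\in(0,1)$, the stable limit theorem fails on the class, and the detection boundary is

$$
\delta_n\asymp\big((\log n)^{1-\sigma}/n\big)^{1-1/\kappa}.
$$

## 5 Conclusion

For $\kappa\in(1,2)$, the mixing condition of FMP can be weakened to (2.2), and no weaker bound on the mixing coefficients suffices for a given monotone horizon. Beyond this point the subsampling test can fail completely. For horizons satisfying (3.1), the unavoidable cost of restoring validity is measured by the effective sample size $m_n$.

These are worst-case statements, obtained from constructed processes. A specific model may obey the stable limit theorem under slower mixing, but a proof must then use more than regular variation, anti-clustering and the mixing rate. We have not treated $\kappa\le1$.

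## References

Arratia, R., L. Goldstein and L. Gordon (1989): "Two moments suffice for Poisson approximations: the Chen–Stein method," *Annals of Probability*, 17, 9–25.

Bahadur, R. R. and L. J. Savage (1956): "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, 27, 1115–1122.

Bai, S., R. Kulik and Y. Wang (2024): "A remarkable example on clustering of extremes for regularly-varying stochastic processes," arXiv:2409.17966.

Bartkiewicz, K., A. Jakubowski, T. Mikosch and O. Wintenberger (2011): "Stable limits for sums of dependent infinite variance random variables," *Probability Theory and Related Fields*, 150, 337–372.

Basrak, B. and J. Segers (2009): "Regularly varying multivariate time series," *Stochastic Processes and their Applications*, 119, 1055–1080.

Davis, R. A. and T. Hsing (1995): "Point process and partial sum convergence for weakly dependent random variables with infinite variance," *Annals of Probability*, 23, 879–917.

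Davydov, Yu. A. (1973): "Mixing conditions for Markov chains," *Theory of Probability and Its Applications*, 18, 312–328.

Denker, M. and A. Jakubowski (1989): "Stable limit distributions for strongly mixing sequences," *Statistics & Probability Letters*, 8, 477–483.

Devroye, L. (1983): "On arbitrarily slow rates of global convergence in density estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 62, 475–483.

Diebold, F. X. and R. S. Mariano (1995): "Comparing predictive accuracy," *Journal of Business & Economic Statistics*, 13, 253–263.

Doukhan, P., P. Massart and E. Rio (1994): "The functional central limit theorem for strongly mixing processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 30, 63–82.

Embrechts, P., C. M. Goldie and N. Veraverbeke (1979): "Subexponentiality and infinite divisibility," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 49, 335–347.

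Frederiksen, J. F., M. Matsui and R. S. Pedersen (2026): "Heavy tails and predictive ability testing," arXiv:2605.16866.

Ibragimov, I. A. (1962): "Some limit theorems for stationary processes," *Theory of Probability and Its Applications*, 7, 349–382.

Jakubowski, A. (1993): "Minimal conditions in $p$-stable limit theorems," *Stochastic Processes and their Applications*, 44, 291–327.

Last, G. and M. Penrose (2017): *Lectures on the Poisson Process*, Cambridge University Press.

Matsui, M., T. Mikosch and O. Wintenberger (2025): "Self-normalized partial sums of heavy-tailed time series," *Stochastic Processes and their Applications*, 190, 104729. Theorem numbers refer to arXiv:2303.17221.

Mikosch, T., S. Resnick, H. Rootzén and A. Stegeman (2002): "Is network traffic approximated by stable Lévy motion or fractional Brownian motion?" *Annals of Applied Probability*, 12, 23–68.

Politis, D. N., J. P. Romano and M. Wolf (1999): *Subsampling*, Springer.

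Rio, E. (1995): "A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws," *Annals of Probability*, 23, 918–937.

Shao, Q.-M. (1993): "Complete convergence for $\alpha$-mixing sequences," *Statistics & Probability Letters*, 16, 279–287.

Smith, R. L. (1988): "A counterexample concerning the extremal index," *Advances in Applied Probability*, 20, 681–683.

Tyran-Kamińska, M. (2010): "Convergence to Lévy stable processes under some weak dependence conditions," *Stochastic Processes and their Applications*, 120, 1629–1650.

## Appendix A: Proof of Theorem 2.1

For complex variables, let $\mathrm{cov}(Z,Z')=\mathbb E[ZZ']-\mathbb EZ\,\mathbb EZ'$. If $|Z|,|Z'|\le1$, with $Z$ a function of $(X_t)_{t\le0}$ and $Z'$ a function of $(X_t)_{t\ge k}$, then separating real and imaginary parts gives $|\mathrm{cov}(Z,Z')|\le4\alpha_k$. Also, by induction, if all $|Z_j|\le1$, then

$$
\Big|\mathbb E\prod_{j=1}^qZ_j-\prod_{j=1}^q\mathbb EZ_j\Big|\le\sum_{j=2}^q|\mathrm{cov}(Z_1\cdots Z_{j-1},Z_j)| . \tag{A.1}
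$$

Like FMP, we rely on the following result.

**Theorem A.1** (Matsui, Mikosch and Wintenberger, 2025, Theorem 3.2). *Let Assumptions 1–2 hold with $\mu=0$. For $u\in\mathbb R$, $\lambda\ge0$ and $x\in(0,\infty]$, put*

$$
f_n(z)=e^{iuz/a_n-\lambda z^2/a_n^2}\,\mathbf 1\{|z|\le xa_n\}.
$$

*Suppose that for all such $u,\lambda,x$,*

$$
\mathbb E\prod_{t=1}^nf_n(X_t)-\Big(\mathbb E\prod_{t=1}^{r_n}f_n(X_t)\Big)^{\lfloor n/r_n\rfloor}\to0 . \tag{A.2}
$$

*Then (2.1) holds.*

**Proof of Theorem 2.1.** Since $\alpha$ is nonincreasing, $\tau_\alpha(s)\ge\alpha_s/s$. Thus (2.2) implies $\alpha_k\to0$, and Lemma A.2 below applies. Centering preserves Assumption 1, $(a_n)$, $(\Theta_t)$ and $(\alpha_k)$. By Lemma A.2(c), we may therefore assume that $\mu=0$.

Take $K_n\to\infty$ from Lemma A.2(d). By (2.2), $n\tau_\alpha(r_{K_nn}+1)\le C/K_n$. Replacing $r_n$ by $r_{K_nn}$, we may assume that

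$$
n\tau_\alpha(r_n+1)\to0 .
$$

Fix $u,\lambda,x$. There is a constant $B$ such that $|f_n(z)-1|\le B\min\{|z|/a_n,1\}$. Also, $\mathbb EU_{n,0}\le\mathbb E|X_0|/a_n$. By Lemma A.3, for any $D\ge1$, the difference in (A.2) is bounded in modulus by

$$
24\,n\tau_\alpha(r_n+1)+C\Big(\frac{D^2c_n(0)}{r_n}+\sum_{d=D}^{r_n}c_n(d)+\frac{nr_n}{a_n^2}+\frac{r_n}{a_n}\Big).
$$

Let $n\to\infty$ and then $D\to\infty$. The bound tends to zero by Assumption 2, Lemma A.2(a)–(b) and $a_n=o(n)$. Theorem A.1 completes the proof. $\square$

**Lemma A.2.** *Let Assumptions 1–2 hold and let $\alpha_k\to0$.*

- *(a) $c_n(d)\le c_n(0)$ and $\sup_n\sum_{d=0}^{r_n}c_n(d)<\infty$.*
- *(b) $nr_n/a_n^2\to0$.*
- *(c) The process $X-\mu$ satisfies Assumption 2 with the same horizon.*
- *(d) There are integers $K_n\to\infty$ such that $(r_{K_nn})_n$ is a horizon for which Assumption 2 holds.*

**Proof.** (a) The first claim is the Cauchy–Schwarz inequality. By Karamata's theorem, $c_n(0)$ is bounded. Assumption 2 then gives the second claim.

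(b) Let $v=\mathbb E\min\{|X_0|,1\}>0$. For $a_n\ge1$, we have $U_{n,t}\ge a_n^{-1}\min\{|X_t|,1\}$, so $c_n(d)\ge na_n^{-2}(v^2-\alpha_d)$. Hence, for large $D$,

$$
\sum_{d=D}^{r_n}c_n(d)\ge\frac{v^2}{2}\,\frac{n(r_n-D)}{a_n^2}.
$$

The claim follows from Assumption 2, since $n/a_n^2\to0$.

(c) We have $\min\{|X_t-\mu|/a_n,1\}\le U_{n,t}+|\mu|/a_n$. Centering thus increases each $c_n(d)$ by at most $Cn/a_n^2$, and (b) applies.

(d) Fix an integer $K\ge1$. We have $U_{n,t}\le\max\{1,a_{Kn}/a_n\}U_{Kn,t}$ and $a_{Kn}/a_n\to K^{1/\kappa}$. Hence $c_n(d)\le C_Kc_{Kn}(d)$ for all $n$ and $d$. Because $r_n\to\infty$, Assumption 2 along the sample sizes $Kn$ yields

$$
\sum_{r_n<d\le r_{Kn}}c_n(d)\to0,\qquad n\to\infty .
$$

Also, $r_{Kn}/n\to0$. Both limits remain true with $K=K_n$ if $K_n\to\infty$ slowly enough. Adding the sum over $D\le d\le r_n$ proves the claim. $\square$

The next lemma needs no gaps between blocks. It separates near from distant observations, as in the Chen–Stein method (Arratia, Goldstein and Gordon, 1989), and telescopes products, as in Bartkiewicz et al. (2011).

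**Lemma A.3.** *Let $1\le r\le n$. Let $f:\mathbb R\to\mathbb C$ be measurable with $|f|\le1$ and $|f(z)-1|\le B\min\{|z|/a_n,1\}$. With $e_n=\mathbb EU_{n,0}$,*

$$
\Big|\mathbb E\prod_{t=1}^nf(X_t)-\Big(\mathbb E\prod_{t=1}^rf(X_t)\Big)^{\lfloor n/r\rfloor}\Big|
\le24\,n\tau_\alpha(r+1)+B^2\sum_{d=1}^r\frac dr\,c_n(d)+B^2nre_n^2+Bre_n .
$$

**Proof.** Write $f_t=f(X_t)$, $U_t=U_{n,t}$ and $q=\lfloor n/r\rfloor$. Dropping the factors with $t>qr$ changes the first expectation by at most $Bre_n$. Let

$$
I_j=\{(j-1)r+1,\dots,jr\},\qquad F_j=\prod_{t\in I_j}f_t,\qquad P_j=F_1\cdots F_{j-1}.
$$

By (A.1), it suffices to bound $\mathrm{cov}(P_j,F_j)$.

Fix $1\le k\le r+1$ and put $g=r+2-k$, so that $1\le g\le2r$. Split $I_j$ into $\lceil r/g\rceil\le3r/g$ intervals $J$ of at most $g$ points each. Then $F_j-1=\sum_JG_J$, where

$$
G_J=\sum_{t\in J}(f_t-1)\prod_{t<v\le jr}f_v=\prod_{\min J\le v\le jr}f_v-\prod_{\max J<v\le jr}f_v .
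$$

In particular, $|G_J|\le2$ and $|G_J|\le B\sum_{t\in J}U_t$.

Let $P_{j,J}$ be the product of those factors $f_s$ of $P_j$ for which $s\le\min J-k$. Then $|\mathrm{cov}(P_{j,J},G_J)|\le8\alpha_k$. Moreover, $|P_j-P_{j,J}|\le B\sum_sU_s$, where the sum is over $\min J-k<s\le(j-1)r$. Therefore

$$
|\mathrm{cov}(P_j-P_{j,J},G_J)|\le B^2\sum_s\sum_{t\in J}\big(\mathbb E[U_sU_t]+e_n^2\big).
$$

Every pair in this sum satisfies $s\le(j-1)r<t$ and $t-s\le g+k-2=r$. As $J$ varies, no pair is repeated, and at most $d$ pairs have $t-s=d$. Hence

$$
|\mathrm{cov}(P_j,F_j)|\le\frac{24r\alpha_k}{g}+B^2\sum_{d=1}^rd\Big(\frac{c_n(d)}n+e_n^2\Big).
$$

Sum over $j\le q\le n/r$ and minimize over $k$. $\square$

## Appendix B: Results related to Section 2.3

### B.1 Auxiliary results

All our examples have the following form. A *pulse* is a finitely supported real sequence $w=(w_i)_{i\in\mathbb Z}$ with $w_0\ne0$ and $w_i=0$ for $i<0$. Its *entries* are its nonzero terms, and its *span* $\mathrm{sp}(w)$ is the largest index of an entry.

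Given a finite measure $\Lambda$ on pulses, let $\Pi$ be a Poisson process of pairs $(u,w)$ whose intensity is counting measure on $\mathbb Z$ times $\Lambda$. Let $(V_t)$ be iid standard normal and independent of $\Pi$. Define

$$
X_t=V_t+\sum_{(u,w)\in\Pi}w_{t-u}-\mu_\Lambda,\qquad \mu_\Lambda=\int\sum_iw_i\,\Lambda(dw). \tag{B.1}
$$

Let $\nu(E)=\int\#\{i:w_i\in E\}\,\Lambda(dw)$ for $E\subset\mathbb R\setminus\{0\}$, and let $\psi_n(z)=\min\{|z|/a_n,1\}$. We use the covariance formula and the Mecke formula for Poisson processes (Last and Penrose, 2017, Chapter 4).

**Lemma B.1.** *Let Assumption 3 hold, and suppose that:*

- *(i) $\nu$ is finite, $\nu(x,\infty)\sim\nu(-\infty,-x)\sim x^{-\kappa}/2$ as $x\to\infty$, and $\Lambda(|w_0|>x)\ge x^{-\kappa}/2$ for $x\ge1$;*
- *(ii) $H_n:=n\int\sum_i\sum_{d=1}^{r_n}\psi_n(w_i)\psi_n(w_{i+d})\,\Lambda(dw)\to0$;*
- *(iii) $6\int(\mathrm{sp}(w)+1-k)_+\,\Lambda(dw)\le A_k$ for all $k\ge1$.*

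*Then (B.1) belongs to $\mathcal P(r,A)$ and has iid-type extremes. Both $\gamma_n/a_n$ and $a_n/\gamma_n$ are $O_{\mathbb P}(1)$.*

**Proof.** *Marginal law.* The sum in (B.1) is compound Poisson with Lévy measure $\nu$, and $\int|z|\,\nu(dz)<\infty$. Thus $X$ is well defined, stationary and centered. A nonnegative compound Poisson variable whose Lévy measure has a regularly varying tail has that same tail asymptotically (Embrechts, Goldie and Veraverbeke, 1979). Applying this to the independent sums of positive and of negative jumps gives $\mathbb P(\pm X_0>x)\sim x^{-\kappa}/2$.

*Anti-clustering.* By subadditivity of $\psi_n$,

$$
U_{n,t}\le\bar U_t:=\frac{|V_t|+|\mu_\Lambda|}{a_n}+\sum_{(u,w)\in\Pi}\psi_n(w_{t-u}).
$$

Here $\mathbb E\bar U_0\le C/a_n$. For $d\ge1$, $\mathrm{cov}(\bar U_0,\bar U_d)=\int\sum_i\psi_n(w_i)\psi_n(w_{i+d})\,\Lambda(dw)$. Hence

$$
\sum_{d=1}^{r_n}c_n(d)\le H_n+C\omega_n\to0,
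$$

which gives Assumption 2. For fixed $d\ge1$ and $\epsilon\in(0,1)$, it also gives

$$
n\mathbb P(|X_0|>\epsilon a_n,|X_d|>\epsilon a_n)\le\epsilon^{-2}c_n(d)\to0 .
$$

Since $a_{n+1}/a_n\to1$, Assumption 1 holds with iid-type extremes.

*Mixing.* The number of points with $u\le0$ and $u+\mathrm{sp}(w)\ge k$ has mean $q_k=\int(\mathrm{sp}(w)+1-k)_+\,\Lambda(dw)$. After these points are deleted, $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ are independent. The deletion has no effect outside an event of probability at most $q_k$. For $|g_1|,|g_2|\le1$, it changes $\mathbb E[g_1g_2]$ by at most $2q_k$ and $\mathbb Eg_1\,\mathbb Eg_2$ by at most $4q_k$. Thus $\alpha_k\le6q_k\le A_k$.

*The normalizer.* For fixed $x$, we have $\mathbb P(\max_{t\le n}|X_t|>xa_n)\le Cx^{-\kappa}$ and $n\mathbb E[X_0^2\mathbf 1\{|X_0|\le xa_n\}]=O(a_n^2)$. Hence $\gamma_n=O_{\mathbb P}(a_n)$.

For the other direction, fix $\epsilon>0$ and consider the points with $1\le u\le n$ and $|w_0|>2\epsilon a_n$. For large $n$, their number is Poisson with a bounded mean $\lambda_n\ge(2\epsilon)^{-\kappa}/2$. By the Mecke formula, the expected number of them with $|X_u-w_0|>\epsilon a_n$ is $\lambda_n\mathbb P(|X_0|>\epsilon a_n)\to0$. Any other such point forces $\gamma_n\ge|X_u|>\epsilon a_n$. Therefore

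$$
\limsup_n\mathbb P(\gamma_n\le\epsilon a_n)\le\exp\big(-(2\epsilon)^{-\kappa}/2\big),
$$

which tends to zero with $\epsilon$. $\square$

Let $\Lambda_0$ be the law of the one-entry pulse $w_0=\pm y^{1/\kappa}$, where the sign is uniform and $y$ has density $y^{-2}$ on $[1,\infty)$. With $\Lambda=\Lambda_0$, (B.1) is a symmetric iid sequence, which we call the *benchmark*.

A *train* is a pulse with $N$ entries, all equal to $h$ or all equal to $-h$, at positions $0,s,\dots,(N-1)s$, where $h>0$ and

$$
s>r_{\lceil h^\kappa\rceil}. \tag{B.2}
$$

**Lemma B.2.** *Let Assumption 3 and (3.1) hold. Let $\Lambda=\Lambda_0+\Lambda'$, where $\Lambda'$ is carried by trains and $\int N(1+h^\kappa)\,d\Lambda'<\infty$. Then conditions (i) and (ii) of Lemma B.1 hold.*

**Proof.** The trains add finite mass to $\nu$. They add at most

$$
x^{-\kappa}\int Nh^\kappa\mathbf 1\{h>x\}\,d\Lambda'=o(x^{-\kappa})
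$$

to its tails. This proves (i).

For (ii), fix a train and put $m=\lceil h^\kappa\rceil$, so that $h\le a_m$. If $n\le m$, then $s>r_n$ and the train contributes nothing to $H_n$. If $n>m$, at most $Nr_n/r_m$ pairs of its entries lie within distance $r_n$. Its contribution to the integrand, including the factor $n$, is then at most

$$
nN\frac{r_n}{r_m}\frac{h^2}{a_n^2}=\frac{\omega_n}{\omega_m}Nm\Big(\frac h{a_m}\Big)^2\le\frac{\omega_n}{\omega_m}Nh^\kappa .
$$

This tends to zero as $n\to\infty$, and by (3.1) it is at most $CNh^\kappa$. Dominated convergence gives (ii). $\square$

**Lemma B.3.** *Suppose that, along a sequence of sample sizes, there are constants $z_n>0$ with $T_{b_n}=o_{\mathbb P}(z_n)$ and $z_n/T_n=O_{\mathbb P}(1)$. Then the rejection probability of the subsampling test tends to one along that sequence.*

**Proof.** Choose $x_n=o(z_n)$ such that $\mathbb P(|T_{b_n}|>x_n)\to0$. By stationarity and Markov's inequality, the fraction of subsample ratios outside $[-x_n,x_n]$ is below $\eta/2$ with probability tending to one. On that event, both critical values lie in $[-x_n,x_n]$. On the other hand, $\mathbb P(|T_n|>x_n)\to1$. $\square$

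### B.2 Proof of Theorem 2.2

*Choice of scales.* Let $B=\sup_nb_{n+1}/b_n$ and $n_0=1$. At stage $j\ge1$, choose a large integer $M_j>4^jb_1$. Let $n_j$ be the first $n$ with $b_n\ge4^{-j}M_j$, and put $\bar b_j=b_{n_j}$ and $s_j=r_{M_j}+1$. Then

$$
4^{-j}M_j\le\bar b_j\le B4^{-j}M_j .
$$

We have $\limsup_MM\tau_A(r_M+1)=\infty$, $r_M=o(M)$ and $b_n=o(n)$. We can therefore choose $M_j$ such that

$$
M_j\tau_A(s_j)\ge6\cdot16^j,\qquad s_j\le4^{-j}\bar b_j,\qquad 4^jn_{j-1}\le\bar b_j\le4^{-j}n_j . \tag{B.3}
$$

The intervals $I_j=(2^{-j}\bar b_j,2^j\bar b_j]$ are disjoint subsets of $[1,\infty)$. None of them meets any of the intervals $(2^{-i}n_i,2^in_i]$, $i\ge1$.

*The process.* Obtain $\Lambda$ from $\Lambda_0$ as follows. For $y\in I_j$, halve the intensity and add to the pulse a second entry $w_{s_j}=-w_0$. Leave all other pulses unchanged. By symmetry, $\nu$ is the same as for the benchmark, so condition (i) of Lemma B.1 holds and $\mu_\Lambda=0$.

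By (B.3), the pulses with $y\in I_j$ have total mass

$$
p_j\le2^{j-1}/\bar b_j\le8^j/M_j\le2^{-j}\tau_A(s_j)/6 .
$$

Since $\tau_A(s)(s+1-k)_+\le A_k$ for all $k$, condition (iii) follows on summing over $j$.

These pulses contribute to $H_n$ only if $r_n\ge s_j$, which forces $n>M_j$. Their contribution is then at most

$$
\frac n{a_n^2}\int_0^{2^j\bar b_j}y^{2/\kappa-2}\,dy=C\Big(\frac{2^j\bar b_j}{n}\Big)^{2/\kappa-1}\le C(B2^{-j})^{2/\kappa-1}.
$$

The middle expression tends to zero for fixed $j$, and the last is summable in $j$. Thus (ii) holds, and Lemma B.1 applies.

*The partial sums.* Let $J\ge1$. With probability at least $1-1/J$, no pulse with $y>Jn$ has an entry at a time in $\{1,\dots,n\}$. Each pulse has at most two entries, so those with $y\le n/J$ contribute to $S_n$ a centered variable with variance at most

$$
2n\int_{|z|^\kappa\le n/J}z^2\,\nu(dz)\le Ca_n^2J^{1-2/\kappa}.
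$$

The Gaussian terms contribute $o_{\mathbb P}(a_n)$. Take $J=2^j$, and let $n=n_j$ or $n=\bar b_j$. Up to $o_{\mathbb P}(a_n)$, the sum $S_n$ then consists of the contributions of pulses with $y\in(2^{-j}n,2^jn]$. The same is true of the benchmark.

For $n=n_j$, these pulses are as in the benchmark. Hence $S_{n_j}/a_{n_j}$ has the nondegenerate symmetric $\kappa$-stable limit of the benchmark.

For $n=\bar b_j$, each of these pulses has two opposite entries. It contributes only if exactly one of them falls in $\{1,\dots,n\}$. The expected number of such pulses is at most $2s_jp_j\le2^{-j}$. Hence $S_{\bar b_j}/a_{\bar b_j}\to0$ in probability. This proves part 1.

The stable limit has no atom at zero. By the bounds on $\gamma_n$ in Lemma B.1, $T_{\bar b_j}=o_{\mathbb P}(1)$ and $1/T_{n_j}=O_{\mathbb P}(1)$. Part 2 follows from Lemma B.3 with $z_n=1$. $\square$

### B.3 Proof of Corollary 2.3

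Since $\tau_\alpha\le\tau_A$, Theorem 2.1 shows that (a) implies (b). Theorem 2.2 shows that (c) implies (a).

That (b) implies (c) is the standard subsampling argument (Politis, Romano and Wolf, 1999, Chapter 3). Let $G$ be the continuous distribution function of $\xi_\kappa/\zeta_{\kappa/2}$. At each $x$, the empirical distribution function of the subsample ratios has mean $\mathbb P(T_{b_n}\le x)\to G(x)$. Its variance is at most

$$
\frac{4b_n+1}{n-b_n+1}+\alpha_{b_n}\to0 .
$$

It therefore converges to $G$ uniformly, in probability. Since $G(T_n)$ is asymptotically uniform on $(0,1)$, the rejection probability tends to $\eta$. $\square$

## Appendix C: Results related to Section 3

### C.1 Proof of Theorem 3.1

It suffices to consider $x\ge1$. Write $m=m_n$, $r=r_m$ and $a=a_m$, so that $\delta_n=a/m$. Constants below may depend on the process, but not on $n$ or $x$. Put

$$
Y_t=X_t\mathbf 1\{|X_t|\le a\}-\mathbb E[X_0\mathbf 1\{|X_0|\le a\}] .
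$$

Since $\mathbb EX_0=0$ and $\mathbb P(|X_0|>z)\le Cz^{-\kappa}$, we have $\mathbb E|X_t-Y_t|\le Ca^{1-\kappa}=C\delta_n$. By Markov's inequality, it is enough to prove the bound with $Y_t$ in place of $X_t$.

If $I$ is an interval of at most $r$ times, Lemma A.2(a) gives

$$
\mathrm{var}\Big(\sum_{t\in I}Y_t\Big)\le a^2\,\mathbb E\Big(\sum_{t\in I}U_{m,t}\Big)^2\le\frac{2a^2r}m\sum_{d=0}^rc_m(d)\le\frac{Ca^2r}m .
$$

Let $M=\lceil x\rceil$ and $L=M\max\{L_n,r\}$. Partition $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last possibly shorter. Let $W_j$ be the sum of $Y_t/(n\delta_n)$ over block $j$, and let $l_j$ be its length. Cutting the block into intervals of at most $r$ times and using Minkowski's inequality, we obtain

$$
\mathrm{var}(W_j)\le C\lceil l_j/r\rceil^2\,\frac{rm}{n^2}.
$$

Now $\lceil l_j/r\rceil\le2L/r$ and $\sum_j\lceil l_j/r\rceil\le3n/r$. By the definition of $m_n$, both $L_nm/(nr)$ and $m/n$ are at most one. Therefore

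$$
\sum_j\mathrm{var}(W_j)\le C\frac{Lm}{nr}\le CM .
$$

Let $W$ be the sum of the $W_j$ over odd $j$. These blocks are at least $L$ apart, and $\alpha_L\le A_{L_n}\le L_n/n$. By (A.1) and $\mathbb EW_j=0$,

$$
|\mathbb Ee^{iuW}-1|\le4\frac nL\alpha_L+\frac{u^2}2\sum_j\mathrm{var}(W_j)\le\frac4M+CMu^2 .
$$

The truncation inequality for characteristic functions gives

$$
\mathbb P(|W|>x)\le\frac x2\int_{-2/x}^{2/x}|1-\mathbb Ee^{iuW}|\,du\le\frac8M+\frac{CM}{x^2}\le\frac Cx .
$$

The even blocks satisfy the same bound, which proves the inequality. The statement about the test follows from $S_n/n=O_{\mathbb P}(\delta_n)=o_{\mathbb P}(\varepsilon_n)$. $\square$

### C.2 Proof of Theorem 3.2

We offset a shift in the mean by events that the sample is unlikely to contain, an idea due to Bahadur and Savage (1956). We repeat this at a sequence of sample sizes, as in slow-convergence arguments such as Devroye (1983). To stay within the class, each hidden event is spread over a train.

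Let $\pi$ be the right side of (3.2), and put $v_j=2^{-j}/6$ and $n_0=1$. Starting from $\Lambda_0$, we build measures $\Lambda_j$ by adding one atom at each stage. Let $X^{(j)}$ be the process (B.1) for $\Lambda_j$.

*Stage $j$.* Suppose that $X^{(j-1)}\in\mathcal P_0(r,A)$, as is true of the benchmark. Since $\varepsilon_n=o(\delta_n)$ and $\delta_n\le1$, we can choose $n=n_j>n_{j-1}$ with

$$
\mathbb E\,\phi_n(X^{(j-1)}+\varepsilon_n)\ge\pi-2^{-j},\qquad \varepsilon_n\le v_j\delta_n/4,\qquad \varepsilon_n\le2^{-j}/n_{j-1}. \tag{C.1}
$$

With $m=m_n$, set

$$
p_j=\frac{v_j}n,\qquad N_j=\Big\lceil\frac n{4m}\Big\rceil,\qquad s_j=r_m+1,\qquad h_j=\frac{\varepsilon_n}{p_jN_j}.
$$

Obtain $\Lambda_j$ by adding mass $p_j$ at the pulse $w^{(j)}$ that has $N_j$ entries equal to $-h_j$, spaced $s_j$ apart.

By (C.1), $h_j\le4m\varepsilon_n/v_j\le a_m$. Hence $\lceil h_j^\kappa\rceil\le m$, so (B.2) holds. Moreover,

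$$
p_jN_j\le2v_j/m,\qquad p_jN_jh_j^\kappa\le2v_j . \tag{C.2}
$$

We claim that $\mathrm{sp}(w^{(j)})<L_n$. If $m=n$, then $N_j=1$ and the span is zero. If $m<n$, the maximality of $m_n$ gives

$$
\mathrm{sp}(w^{(j)})=(N_j-1)s_j\le\frac{nr_m}{2m}\le\frac{nr_{m+1}}{m+1}<L_n .
$$

For $1\le k\le\mathrm{sp}(w^{(j)})$, the minimality of $L_n$ and the monotonicity of $A$ now give $nA_k>\mathrm{sp}(w^{(j)})$. Hence, for all $k\ge1$,

$$
p_j\big(\mathrm{sp}(w^{(j)})+1-k\big)_+\le v_jA_k . \tag{C.3}
$$

Since $\sum_jv_j=1/6$, the bounds (C.2)–(C.3) and Lemmas B.1–B.2 show that $X^{(j)}\in\mathcal P(r,A)$, with iid-type extremes. Its pulses have bounded span, so $X^{(j)}\in\mathcal P_0(r,A)$. This completes the stage.

*The limit process.* Let $X^*$ be the process for $\Lambda_0$ plus all the atoms. The same bounds show that $X^*\in\mathcal P(r,A)$. Construct all these processes from the same Poisson points and the same $(V_t)$.

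The atom added at stage $i$ contributes $-\varepsilon_{n_i}$ to $\mu_\Lambda$. If no train from a stage $i\ge j$ has an entry at a time in $\{1,\dots,n_j\}$, then

$$
X^*_t=X^{(j-1)}_t+\varepsilon_{n_j}+e_j\quad(1\le t\le n_j),\qquad e_j:=\sum_{i>j}\varepsilon_{n_i}\le2^{-j}/n_j .
$$

Since $\mathrm{sp}(w^{(i)})<L_{n_i}\le n_i$, this event fails with probability at most

$$
\sum_{i\ge j}p_i\big(n_j+\mathrm{sp}(w^{(i)})\big)\le\sum_{i\ge j}2v_i\le2^{-j}.
$$

Because of the independent Gaussian terms in (B.1), the extra shift $e_j$ changes the law of the first $n_j$ observations by at most $\sqrt{n_j}\,e_j\le2^{-j}$ in total variation. Together with (C.1), this gives

$$
\mathbb E\,\phi_{n_j}(X^*)\ge\pi-3\cdot2^{-j}.
$$

Letting $j\to\infty$ proves (3.2). $\square$

## Appendix D: Proof of Proposition 4.1

By Theorem 3.1, $S_n=O_{\mathbb P}(n^{1/\kappa_*})$. This proves part 1.

For part 2, note that $\beta\in(0,1)$ and

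$$
1-\beta(1-\rho)=\frac1{1+\theta},\qquad \Delta:=1-\frac1{\kappa'}-\beta\Big(1-\frac1\kappa\Big)>0 .
$$

Let $\Lambda=\Lambda_0+\Lambda'$. The pulses of $\Lambda'$ are indexed by $y\ge1$, with intensity $cy^{-2}dy$ and a uniform sign. Each has $N$ equal entries of absolute value $h$, spaced $s$ apart, where

$$
N=\lceil y^{1-\beta}\rceil,\qquad h=y^{1/\kappa'}/N,\qquad s=r_{\lceil y^\beta\rceil}+1 .
$$

*Membership in the class.* We have $h^\kappa\le y^{\beta-\kappa\Delta}\le y^\beta$, so (B.2) holds. Also, $N\le2y^{1-\beta}$ and $Nh^\kappa\le2y^{1-\kappa\Delta}$. Both bounds are integrable against $y^{-2}dy$, so Lemma B.2 applies.

Since $s\le4y^{\beta\rho}$, the span is at most $4y^{1/(1+\theta)}$. Therefore

$$
\int(\mathrm{sp}(w)+1-k)_+\,\Lambda'(dw)\le4c\int_{(k/4)^{1+\theta}}^\infty y^{1/(1+\theta)-2}\,dy=cC_\theta k^{-\theta}.
$$

For small $c>0$, condition (iii) of Lemma B.1 holds. Thus $X\in\mathcal P(r,A)$, with iid-type extremes. By symmetry, $\mu_\Lambda=0$.

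*The limit law.* Let $R_n$ be the sum of all entries of the trains that start in $\{1,\dots,n\}$. Each train sums to $\pm y^{1/\kappa'}$. So $R_n$ is a sum of $n$ iid symmetric compound Poisson variables, each with two-sided tail asymptotic to $cx^{-\kappa'}$. Hence $n^{-1/\kappa'}R_n$ converges to a nondegenerate symmetric $\kappa'$-stable law.

The contribution of the trains to $S_n$ differs from $R_n$ only through trains that cross from time $0$ to time $1$, or from time $n$ to time $n+1$. At either boundary, their number has finite mean $\int\mathrm{sp}(w)\,\Lambda'(dw)$. The sum of the absolute values of their entries is thus almost surely finite, with a law that does not depend on $n$. The benchmark part of $S_n$ is $O_{\mathbb P}(n^{1/\kappa})$. It follows that $S_n=R_n+o_{\mathbb P}(n^{1/\kappa'})$, which gives the stated limit.

*The test.* Put $z_n=n^{1/\kappa'-1/\kappa}$. The limit just proved and Lemma B.1 show that $T_n/z_n$ and $z_n/T_n$ are both $O_{\mathbb P}(1)$. Since $b_n=o(n)$, we have $T_{b_n}=O_{\mathbb P}(z_{b_n})=o_{\mathbb P}(z_n)$. Lemma B.3 completes the proof. $\square$
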